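# Intrinsic Means of Anisotropic Brownian Distributions on Compact Lie Groups

Claude

*Autonomous unpublished manuscript*

***Abstract*—The location parameter $g$ of a Brownian distribution $N_L(g,C)$ on a compact connected Lie group is known to be its unique extrinsic mean, whatever the covariance matrix $C$. This paper determines the groups on which the same holds for the intrinsic mean. More generally, it treats the $p$-mean, which minimizes the expected $p$th power of a bi-invariant Riemannian distance, $p\ge1$. In positive dimension, there are exactly three cases: the circle with any $p$, rectangular tori with $p=2$, and $SU(2)$ with $p=1$. In every other case, $g$ is not even a local minimum for a nonempty open set of nonsingular $C$. Sharp thresholds are then given in terms of the eigenvalues $0<c_1\le c_2\le c_3$ of $C$. On $SU(2)$, for $1<p\le2$, $g$ is the unique $p$-mean of $N_L(g,tC)$ for all $t>0$ if and only if $c_3\le3(c_1+c_2)$. On $SO(3)$, for $p\ge1$, it is the unique $p$-mean for all sufficiently large $t$ if and only if $c_1=c_2$ or $3(c_3-c_1)^2\le8c_2(c_1+c_3)$. Otherwise, as $t\to\infty$, the $p$-means approach two rotations which differ from $g$ by a quarter turn.**

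***Index Terms*—Anisotropy, Brownian motion, compact Lie group, intrinsic mean, intrinsic median, Voronoi cell.**

## I. Introduction

This paper asks on which compact Lie groups the location of a Brownian distribution can be recovered by intrinsic averaging, without any knowledge of its covariance. Brownian distributions $N_L(g,C)$ were studied by Said and Manton [1] as a counterpart of normal distributions. They proved that $g$ is the unique extrinsic mean, for every $C$ and every faithful unitary representation. For the intrinsic mean, they showed that $g$ is a critical point of the cost function, and discussed its Hessian when $C$ is a multiple of the identity. Since $N_L(g,C)$ is symmetric about $g$, it might be expected that $C$ has no influence on the mean, as in Euclidean space.

Proposition 5 in Section VI, which is the main result, shows that this is wrong on every noncommutative compact connected Lie group. Outside of rectangular tori, there are always nonsingular $C$ for which $g$ is not a local minimum of the intrinsic cost function. The proposition gives the complete list of exceptions for every power $p\ge1$ of the distance. The only noncommutative one is the median on $SU(2)$.

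The proof has two parts. Section III passes to a maximal torus and shows that, in rank at least two, the singularity of the distance along the cut locus forces $p=2$ and a rectangular lattice. The groups which survive this test are then reduced to $SU(2)$ and $SO(3)$.

For these two groups, the amount of anisotropy which displaces the mean is identified. Proposition 3 in Section IV gives the threshold on $SU(2)$, for all times and $1<p\le2$. Proposition 4 in Section V gives the threshold on $SO(3)$, for large times and $p\ge1$. Both describe where the mean goes when it leaves $g$.

Classical uniqueness theorems for intrinsic means and $p$-means assume support in a small ball [2], [3], whereas the distributions considered here have full support. The circle is analyzed in [4]. On two-point homogeneous spaces, a density which decreases with the distance from a point has that point as its intrinsic mean [5, Theorem 2]. This requires isotropy. Diffusion means [6] use a different cost function, built from the heat kernel. A recent survey of means on Lie groups is [7].

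Two earlier works are close in technique. Baldi and Rossi [8] computed the signs of the character coefficients of the distance on $SU(2)$ and $SO(3)$, and passed to larger groups through subgroups, in order to decide whether the distance is of negative type. The positive statement below for the median on $SU(2)$ follows directly from their computation. Failure of negative type does not, however, imply failure of the mean, as the squared distance on the circle shows. Lauret [9] found the first eigenvalue of every left invariant Laplacian on $SU(2)$. The threshold of Proposition 3 is the place where that eigenvalue passes from one representation to another. This accounts for its role at large times, but its sufficiency at all times needs a separate argument, whose two estimates are given in the appendix.

## II. Mathematical Background

Section II-A fixes notation and introduces the cost function. Section II-B expands this function in characters on $SU(2)$ and $SO(3)$. For the structure theory of compact Lie groups, see [10].

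### A. Brownian Distributions and $p$-Means

Let $G$ be a compact connected Lie group of positive dimension, with identity $e$. Fix any Ad-invariant scalar product on its Lie algebra, with orthonormal basis $(X_i)$ and Riemannian distance $d_R$. Throughout, $C$ is symmetric and strictly positive definite.

The distribution $N_L(g,C)$ is the law at time $1$ of the diffusion started at $g$ with left invariant generator $\frac12\sum C_{ij}X_iX_j$. Let $Y\sim N_L(e,C)$. It is recalled from [1, Section III] that $gY\sim N_L(g,C)$, that $Y^{-1}$ has the same law as $Y$, and that

$$\mathbb E[U(Y)]=\exp\Big(\tfrac12\sum_{i,j}C_{ij}\,dU(X_i)\,dU(X_j)\Big)\tag{1}$$

for each finite-dimensional unitary representation $U$. The density $\rho_C$ of $Y$ is smooth. It depends continuously on $C$, along with its derivatives.

For $p\ge1$, a *$p$-mean* of a random variable $Y$ is a global minimum of $h\mapsto\mathbb E[d_R^p(h,Y)]$, and a *local $p$-mean* is a local minimum. The intrinsic means of [1] are the local $2$-means. Since $d_R$ is bi-invariant, it is enough to consider $g=e$. All conclusions also apply to the right Brownian distribution $N_R(g,C)$, which is the law of $Yg$.

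For any continuous real function $f$ on $G$, and $Y\sim N_L(e,C)$, put

$$F(h)=\mathbb E[f(h^{-1}Y)]=\int_G f(y)\rho_C(hy)\,dy,\tag{2}$$

$$H_C(f,X)=\frac{d^2}{ds^2}F(\exp sX)\Big|_{s=0}.\tag{3}$$

By (2), $H_C(f,X)$ is continuous in $C$, and continuous in $f$ for the uniform norm. The function $f$ will be called *admissible* if $H_C(f,X)\ge0$ for all $C$ and $X$. If $d_R^p(e,\cdot)$ is not admissible, then $e$ fails to be a local $p$-mean for a nonempty open set of $C$.

### B. Character Expansions in Rank One

Let $G$ be $SU(2)$ or $SO(3)$. The invariant scalar product is unique up to a factor, which only rescales $C$ and $F$. Thus, it may be assumed that $[X_1,X_2]=X_3$, with cyclic permutations, and that

$$C=\mathrm{diag}(c_1,c_2,c_3),\qquad 0<c_1\le c_2\le c_3,\qquad\tau=c_1+c_2+c_3.$$

Write $h=\exp(\theta\sum n_aX_a)$, where $|n|=1$ and $\theta=d_R(e,h)$. Then $\theta\le2\pi$ on $SU(2)$ and $\theta\le\pi$ on $SO(3)$. Let $Y_t\sim N_L(e,2tC)$, and let $F_t$ and $H_t$ be the corresponding quantities (2) and (3).

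Irreducible representations are indexed by the spin $\ell=0,\frac12,1,\dots$, with only integers occurring for $SO(3)$. Let $J_a=i\,dU^\ell(X_a)$ and $J_n=\sum n_aJ_a$. Each of these has eigenvalues $m=-\ell,\dots,\ell$, and $\sum J_a^2=\ell(\ell+1)$. By (1),

$$\mathbb E[U^\ell(Y_t)]=e^{-tA_\ell},\qquad A_\ell=c_1J_1^2+c_2J_2^2+c_3J_3^2.$$

This is the asymmetric top matrix [11]. In the standard eigenbasis of $J_3$, it is symmetric and its nonzero entries are given by

$$\begin{aligned}(A_\ell)_{m,m}&=\tfrac12(c_1+c_2)\big(\ell(\ell+1)-m^2\big)+c_3m^2,\\ (A_\ell)_{m-1,m+1}&=\tfrac14(c_1-c_2)\sqrt{(\ell^2-m^2)((\ell+1)^2-m^2)}.\end{aligned}\tag{4}$$

In particular, $A_{1/2}=\tau/4$. For $\ell=1$, each $J_a^2$ is a projection of rank two, and its kernel is an eigenline of $A_1$ with eigenvalue $\tau-c_a$.

Replacing $c_3$ by $c_2$ gives the following bound, which is in [9, Lemma 3.4]:

$$A_\ell\ \ge\ c_2\ell(\ell+1)-(c_2-c_1)J_1^2\ \ge\ c_1\ell^2+c_2\ell.\tag{5}$$

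Hence, for any spin $L$, as $t\to\infty$,

$$\sum_{\ell\ge L}\ell^2\,\mathrm{tr}\,e^{-tA_\ell}=O\big(e^{-t(c_1L^2+c_2L)}\big).\tag{6}$$

Let $f$ be a continuous real class function. Its character coefficients $f_\ell$ are real and bounded. Expanding (2) and taking real parts,

$$F_t(h)-F_t(e)=-\sum_{\ell>0}f_\ell B_\ell(h),\qquad B_\ell(h)=\mathrm{tr}\big[(I-\cos(\theta J_n))e^{-tA_\ell}\big]\ge0.\tag{7}$$

Put $Q_{\ell,a}=\mathrm{tr}[J_a^2e^{-tA_\ell}]$. Then

$$H_t(f,X_a)=-\sum_{\ell>0}f_\ell Q_{\ell,a}.\tag{8}$$

For integer $m$, one has $1-\cos m\theta\le m^2(1-\cos\theta)$. Thus, for integer $\ell$,

$$B_\ell(h)\le(1-\cos\theta)\sum_an_a^2\,Q_{\ell,a},\tag{9}$$

with equality when $\ell=1$. Mixed terms are absent because $A_\ell$ commutes with the half turns about the three axes.

Finally, regard $f$ as a function of $\phi\in[0,\pi]$, where $\phi=\theta/2$ on $SU(2)$ and $\phi=\theta$ on $SO(3)$. With $\gamma_k=\frac1\pi\int_0^\pi f\cos k\phi\,d\phi$, Weyl's integration formula gives

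$$f_\ell=\gamma_{2\ell}-\gamma_{2\ell+2}\ \text{ on }SU(2),\qquad f_\ell=\gamma_\ell-\gamma_{\ell+1}\ \text{ on }SO(3).\tag{10}$$

## III. Subgroups and Tori

This section obtains a necessary condition for admissibility in rank at least two. The first step is that admissibility passes to subgroups, even though it is defined using only nonsingular covariance matrices.

*Proposition 1:* If $f$ is admissible on $G$ and $K$ is a closed connected subgroup of positive dimension, then $f|_K$ is admissible on $K$.

*Proof:* Let $Y_0$ be Brownian in $K$, with location $e$ and covariance $C_0$. Extend $C_0$ by zero on the orthogonal complement of the Lie algebra of $K$. Let $Z_\varepsilon\sim N_L(e,\varepsilon I)$ in $G$ be independent of $Y_0$. The Laplacian is scalar in each irreducible representation, so (1) gives $Y_0Z_\varepsilon\sim N_L(e,C_0+\varepsilon I)$.

With $f_\varepsilon(y)=\mathbb E[f(yZ_\varepsilon)]$, it follows for $X$ tangent to $K$ that

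$$H_{C_0}(f_\varepsilon|_K,X)=H_{C_0+\varepsilon I}(f,X)\ge0.$$

The left-hand side is computed in $K$, where $C_0$ is nonsingular. Since $f_\varepsilon\to f$ uniformly, the inequality passes to the limit. ■

Now let $T=\mathbb R^r/\Lambda$ be a flat torus and $\Lambda^*$ the dual lattice. The torus is *rectangular* if $\Lambda$ has an orthogonal basis. A nonzero lattice vector is *primitive* if it generates all lattice vectors on its line. The distance from $0$ in $T$ equals $|x|$ on the Voronoi cell

$$V=\{x:\ |x|\le|x-u|\text{ for all }u\in\Lambda\}.$$

*Proposition 2:* Let $r\ge2$ and $p\ge1$. If $f=d_R^p(0,\cdot)$ is admissible on $T$, then $T$ is rectangular and $p=2$.

*Proof:* There are five steps.

*Step 1: Primitive Fourier coefficients.* Put $\hat f(\lambda)=\int_V|x|^pe^{-2\pi i\lambda\cdot x}dx$, which is real and even. Then $H_C(f,X)$ is a positive multiple of

$$-\sum_{\nu\in\Lambda^*}\hat f(\nu)(\nu\cdot X)^2e^{-2\pi^2\nu^TC\nu}.$$

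Let $\lambda\in\Lambda^*$ be primitive. Take $X=\lambda$ and $C=aI+b\Pi$, where $\Pi$ is the orthogonal projection onto $\lambda^\perp$. As $b\to\infty$, only integer multiples of $\lambda$ remain. Multiplying by $e^{2\pi^2a|\lambda|^2}$ and letting $a\to\infty$ leaves only $\pm\lambda$. Therefore,

$$\hat f(\lambda)\le0\qquad\text{for every primitive }\lambda\in\Lambda^*.\tag{11}$$

*Step 2: Isolating a facet.* Each facet of $V$ has the form $V\cap(V+v)$ for a vector $v\in\Lambda$, called a facet vector. It can be written $v/2+S_v$, where $S_v\subset v^\perp$ and $S_v=-S_v=S_{-v}$. Let $P_v$ be the orthogonal projection onto $v^\perp$. On $v^\perp$, define

$$w_v(y)=\big(|v|^2/4+|y|^2\big)^{p/2-1}\,\mathbf 1_{S_v}(y),$$

and let $\hat w_v$ be its Fourier transform, which is real.

Apply Green's identity on $V$ to $|x|^p$ and $e^{-2\pi i\lambda\cdot x}$. The terms containing the normal derivative of the exponential cancel on opposite facets. The origin makes no contribution, since $p+r>2$. Summing over facet vectors,

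$$4\pi^2|\lambda|^2\hat f(\lambda)=\frac p2\sum_v|v|(-1)^{\lambda\cdot v}\,\hat w_v(P_v\lambda)-p(p+r-2)\int_V|x|^{p-2}e^{-2\pi i\lambda\cdot x}dx.\tag{12}$$

Fix a facet vector $v$. Suppose primitive vectors $\lambda_j$ satisfy $|\lambda_j|\to\infty$, $P_v\lambda_j\to\xi$ and $(-1)^{\lambda_j\cdot v}=\epsilon$. For any facet vector $v'\ne\pm v$, one has $|P_{v'}\lambda_j|\to\infty$. By the Riemann–Lebesgue lemma, only the terms $\pm v$ survive on the right of (12). By (11),

$$\epsilon\,\hat w_v(\xi)\le0.\tag{13}$$

*Step 3: The line $\mathbb Rv$ contains a nonzero vector of $\Lambda^*$.* Suppose not, so that $P_v$ is injective on $\Lambda^*$. Given $\eta>0$, Minkowski's theorem, applied to cylinders around $\mathbb Rv$, provides a primitive $\lambda$ with $|P_v\lambda|<\eta$. It also provides a nonzero $\nu\in\Lambda^*$ with $|P_v\nu|<|P_v\lambda|$. These two vectors are linearly independent.

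The vectors of $\Lambda^*$ in their plane have a basis $\lambda,\lambda'$, where $\lambda'=a\lambda+b\nu$ and $|a|,|b|\le1$. The three vectors $\lambda,\lambda',\lambda+\lambda'$ are primitive and have projections of length less than $3\eta$. At least one has an even scalar product with $v$. As $\eta\to0$, the vectors so chosen tend to infinity, by injectivity. Now (13) gives $\hat w_v(0)\le0$, which is false.

*Step 4: The lattice splits along $v$.* Write $\Lambda^*=\mathbb Z\lambda_0\oplus\Gamma$ with $\lambda_0\in\mathbb Rv$. By taking dual bases, $\Lambda_v=\Lambda\cap v^\perp$ is a lattice in $v^\perp$, and $P_v$ maps $\Gamma$ isomorphically onto its dual.

If $\nu\in\Gamma$ is $k\ge1$ times a primitive vector, then $\nu+(2kj+1)\lambda_0$ is primitive for every integer $j$. Thus, (13) gives

$$(-1)^{\lambda_0\cdot v}(-1)^{\nu\cdot v}\,\hat w_v(P_v\nu)\le0,\qquad\nu\in\Gamma\setminus\{0\}.\tag{14}$$

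Choose $y_0\in v^\perp$ such that $P_v\nu\cdot y_0=\nu\cdot v/2$ for all $\nu\in\Gamma$. On the torus $v^\perp/\Lambda_v$, consider

$$W(y)=\sum_{u\in\Lambda_v}w_v(y+y_0+u).$$

By (14), its Fourier coefficients at nonzero frequencies are all nonnegative or all nonpositive. Since $W$ is bounded, so are its Fejér means at $0$. The coefficients are therefore absolutely summable, and $W$ agrees almost everywhere with a continuous function.

The nonzero values of $W$ are bounded away from $0$, and the torus is connected. Hence $W>0$ almost everywhere. In other words, the translates of $S_v$ by $\Lambda_v$ cover $v^\perp$, so that $\mathrm{vol}\,S_v\ge\mathrm{covol}\,\Lambda_v$. By convexity, $V$ contains the prism $S_v+[-v/2,v/2]$. Therefore,

$$\mathrm{covol}\,\Lambda=\mathrm{vol}\,V\ge|v|\,\mathrm{covol}\,\Lambda_v=\mathrm{covol}(\Lambda_v\oplus\mathbb Zv).$$

This forces $\Lambda=\Lambda_v\oplus\mathbb Zv$. Thus $V$ is a right prism, and all facet vectors other than $\pm v$ are orthogonal to $v$. Since $v$ was arbitrary, $V$ is a box. Its facet vectors are $\pm v_1,\dots,\pm v_r$, for an orthogonal basis $(v_i)$ of $\Lambda$.

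*Step 5: The exponent.* Take $v=v_1$, $\Gamma=\Lambda^*\cap v^\perp$ and $a=|v_2|$. Now (14) gives $\hat w_v(kv_2/a^2)\ge0$ for $k\ge1$. Let $b(s)$ be the integral of $w_v$ over the remaining $r-2$ coordinates, with the coordinate along $v_2$ fixed at $s$. This is smooth and even on $[-a/2,a/2]$, and $b'(a/2)$ has the sign of $p-2$. Integrating twice by parts,

$$\hat w_v(kv_2/a^2)=\Big(\frac a{2\pi k}\Big)^2\big[2(-1)^kb'(a/2)+o(1)\big].$$

This changes sign unless $p=2$. ■

## IV. The Special Unitary Group $SU(2)$

On $SU(2)$, the median is insensitive to anisotropy, while every $p$-mean with $p>1$ can be displaced. For $1<p\le2$, the threshold is sharp and does not depend on $p$. The notation is that of Section II-B.

*Proposition 3:* Let $G=SU(2)$.

(i) If $p=1$, then $e$ is the unique $p$-mean of $Y_t$ for all $C$ and all $t>0$.

(ii) If $1<p\le2$ and $c_3\le3(c_1+c_2)$, then $e$ is the unique $p$-mean of $Y_t$ for all $t>0$.

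(iii) If $p>1$ and $c_3>3(c_1+c_2)$, then $H_t(d_R^p(e,\cdot),X_1)<0$ for all sufficiently large $t$. As $t\to\infty$, every limit point of $p$-means of $Y_t$ lies on the circle $\{\theta=\pi,\ n_3=0\}$.

*Proof:* Up to a constant factor, the function to be considered is $f=\phi^p$, where $\phi=\theta/2$.

For (i), $\gamma_k=-(1-(-1)^k)/(\pi k^2)$ when $k\ge1$. As in [8], (10) gives $f_\ell\le0$ for $\ell>0$, and $f_{1/2}<0$. Since $B_{1/2}(h)>0$ for $h\neq e$, the claim follows from (7).

For (ii), rescale time so that $\tau=4$. The hypothesis becomes $c_3\le3$. The case $p=2$ is then given by Lemma 1 in the appendix when $e^{-t}\ge9/16$, and by Lemma 2 when $e^{-t}\le9/16$.

For $1<p<2$, write $\phi^p=\frac p2\pi^{p-2}\phi^2+\varphi(\phi)$. By the case $p=2$ and (7), it is enough to show that $\varphi$ has nonpositive character coefficients for $\ell>0$. Since $\phi^{p-1}$ is a positive multiple of $\int_0^\infty(1-e^{-s\phi})s^{-p}ds$, there is a constant $K_p>0$ such that

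$$\varphi'(\phi)=K_p\int_0^\infty\Big[1-e^{-s\phi}-(1-e^{-s\pi})\frac\phi\pi\Big]s^{-p}\,ds.$$

The bracket is nonnegative and vanishes at $\phi=0$ and $\phi=\pi$. Integration by parts gives the cosine coefficients of $\varphi$:

$$\gamma_k=-\frac{K_p}\pi\int_0^\infty\frac{1-(-1)^ke^{-s\pi}}{k^2(k^2+s^2)}\,s^{2-p}\,ds,\qquad k\ge1.$$

Thus $\gamma_k<\gamma_{k+2}$, and (10) gives the required sign.

For (iii), note that $(\sin^4\phi)''=2(\cos2\phi-\cos4\phi)$. By (10),

$$f_1=\frac{p(p-1)}{2\pi}\int_0^\pi\phi^{p-2}\sin^4\phi\,d\phi>0.$$

The hypothesis says that $c_1+c_2<\tau/4$. Together with (5), this shows that the eigenvalue $c_1+c_2$ of $A_1$ is simple, and is strictly below all other eigenvalues of the $A_\ell$ with $\ell>0$. By (6)–(9),

$$e^{t(c_1+c_2)}H_t(f,X_1)\to-f_1,\qquad e^{t(c_1+c_2)}\big[F_t(h)-F_t(e)\big]\to-f_1(1-\cos\theta)(1-n_3^2).$$

The second limit is uniform in $h$, and its minima form the stated circle. ■

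The condition in (ii) means that no axis carries more than three quarters of the trace of $C$. It holds whenever $c_3/c_1\le6$, and the case $c_1=c_2$ shows that $6$ cannot be increased. In (iii), the distance from the $p$-means to the location parameter tends to half the diameter of the group.

## V. The Rotation Group $SO(3)$

The mechanism of Section IV is not available on $SO(3)$. Here, the slowest mode always has spin $1$, and it is minimized at $e$. However, when $c_2<c_3$, this mode is constant along rotations about $X_3$. The position of the mean along that circle is decided by a faster mode, which may have spin $2$.

*Proposition 4:* Let $G=SO(3)$ and $p\ge1$. Consider the condition

$$c_1=c_2\qquad\text{or}\qquad3(c_3-c_1)^2\le8c_2(c_1+c_3).\tag{15}$$

(i) If (15) holds, then $e$ is the unique $p$-mean of $Y_t$ for all sufficiently large $t$.

(ii) If (15) fails, then $H_t(d_R^p(e,\cdot),X_3)<0$ for all sufficiently large $t$. As $t\to\infty$, the set of $p$-means of $Y_t$ converges to the pair of quarter turns $\exp(\pm\frac\pi2X_3)$.

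*Proof:* Let $f=\theta^p$. It is first shown that

$$-f_1>f_2>0.\tag{16}$$

The function $k(\theta)=\frac14(1-\cos2\theta)+\frac19(1+\cos3\theta)$ is nonnegative. It satisfies $k''=\cos2\theta-\cos3\theta$ and $k'(0)=k'(\pi)=k(\pi)=0$. From (10) and integration by parts,

$$\pi f_2=f'(0)k(0)+\int_0^\pi f''k\,d\theta>0,\qquad\pi(f_1+f_2)=-\frac43\int_0^\pi f'\sin^3\theta\,d\theta<0.$$

This proves (16).

Suppose for the moment that $c_1<c_2$. By (4), the eigenvalues of $A_2$ are $\tau+3c_a$, for $a=1,2,3$, and $2\tau\pm\delta$, where $\delta>0$ and

$$\delta^2=(2c_3-c_1-c_2)^2+3(c_2-c_1)^2=(2c_2-c_1-c_3)^2+3(c_3-c_1)^2.\tag{17}$$

All of them exceed $c_1+c_3$, except possibly $\kappa=2\tau-\delta$. By the second expression in (17), the inequality in (15) is equivalent to $\kappa\ge c_1+c_3$.

The eigenvalues $2\tau\pm\delta$ come from the plane spanned by the vector $m=0$ and the symmetric combination of the vectors $m=\pm2$. On this plane,

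$$A_2=\begin{bmatrix}3(c_1+c_2)&\sqrt3(c_1-c_2)\\ \sqrt3(c_1-c_2)&c_1+c_2+4c_3\end{bmatrix},\qquad J_3^2=\begin{bmatrix}0&0\\0&4\end{bmatrix}.$$

Let $\psi$ be a unit eigenvector for $\kappa$ in this plane. Then

$$\beta:=\langle\psi,J_3^2\psi\rangle=\frac{\partial\kappa}{\partial c_3}=2-\frac{2(2c_3-c_1-c_2)}\delta\in(0,1].$$

The bounds follow from (17), since $0<c_2-c_1\le2c_3-c_1-c_2$. Moreover, (5) and the first diagonal entry give

$$c_1+c_2<\kappa\le3(c_1+c_2)<9c_1+3c_2.$$

By (6), all spins $\ell\ge3$ together contribute $o(e^{-t\kappa})$ to (7) and (8). Also,

$$\sum_{\ell\ge2}|f_\ell|Q_{\ell,3}=f_2\beta e^{-t\kappa}+o(e^{-t\kappa})+o\big(e^{-t(c_1+c_3)}\big).\tag{18}$$

For (i), by (7) and (9), it is enough to prove that

$$|f_1|Q_{1,a}>\sum_{\ell\ge2}|f_\ell|Q_{\ell,a},\qquad a=1,2,3,\tag{19}$$

for large $t$. If $a=1$ or $2$, then $Q_{1,a}\ge e^{-t(c_1+c_2)}$, and (19) follows from (6).

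If $a=3$, then $Q_{1,3}\ge e^{-t(c_1+c_3)}$. When $c_1<c_2$, (19) follows from (18), using $\kappa\ge c_1+c_3$, $\beta\le1$ and (16). When $c_1=c_2$, the matrix $A_\ell$ is diagonal, with entries $c_1\ell(\ell+1)+(c_3-c_1)m^2$. Only $m\ne0$ contributes to $Q_{\ell,3}$, so the right-hand side of (19) is $O(e^{-t(5c_1+c_3)})$. This proves (i).

For (ii), $c_1<c_2$ and $\kappa<c_1+c_3$. Hence $Q_{1,3}=o(e^{-t\kappa})$, and (8) gives

$$e^{t\kappa}H_t(f,X_3)\to-f_2\beta<0.$$

From (7), uniformly in $h$,

$$\begin{aligned}e^{t\kappa}\big[F_t(h)-F_t(e)\big]={}&|f_1|\,e^{t(\kappa-c_1-c_2)}(1-\cos\theta)(1-n_3^2)\\&-f_2\big\langle\psi,(I-\cos(\theta J_n))\psi\big\rangle+o(1).\end{aligned}$$

The first term is nonnegative, vanishes exactly on the circle $\exp(\mathbb RX_3)$, and has a coefficient which tends to infinity. The second is continuous and independent of $t$. Thus, any limit point of minima lies on this circle and minimizes the second term there.

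On the circle, the second term equals $-\frac14f_2\beta(1-\cos2\theta)$, which is smallest at $\theta=\pi/2$. Both quarter turns are approached, since $F_t(h)=F_t(h^{-1})$ by (7). ■

Condition (15) holds whenever $c_3/c_1\le5$. For any larger ratio, it fails when $c_2$ is slightly greater than $c_1$. It also fails for $C=\mathrm{diag}(1,2,8)$. It always holds when two eigenvalues coincide, so the large time displacement in (ii) does not occur in any model with an axis of symmetry.

## VI. Validity of the Intrinsic Mean

The preceding sections now combine to give the classification.

*Proposition 5:* Let $G$ be a compact connected Lie group of positive dimension, with any bi-invariant Riemannian metric, and let $p\ge1$. Consider the following cases.

(i) $G$ is a circle.

(ii) $G$ is a rectangular torus and $p=2$.

(iii) $G$ is isomorphic to $SU(2)$ and $p=1$.

In these cases, $g$ is the unique $p$-mean of $N_L(g,C)$, for all $g$ and all strictly positive-definite $C$. In every other case, there is a nonempty open set of strictly positive-definite $C$ for which $g$ is not a local $p$-mean of $N_L(g,C)$, whatever $g$.

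*Proof:* In case (i), write the circle additively. By Jacobi's triple product formula, the wrapped normal density $\rho_C$ is a strictly decreasing function of the distance from $0$. For $h\ne0$, the reflection $y\mapsto h-y$ gives

$$F(h)-F(0)=\int_{d_R(0,y)<d_R(h,y)}\big[d_R^p(h,y)-d_R^p(0,y)\big]\big[\rho_C(y)-\rho_C(h-y)\big]dy>0.$$

In case (ii), the squared distance is a sum over the circle factors, and each coordinate of $Y$ has a wrapped normal distribution. The claim follows from (i). Case (iii) is Proposition 3(i).

For the converse, assume that $f=d_R^p(e,\cdot)$ is admissible. By Section II-A, it is enough to show that one of (i)–(iii) holds.

If $G$ has rank one, it is a circle, $SU(2)$ or $SO(3)$. Proposition 4(ii) excludes $SO(3)$, and Proposition 3(iii) excludes $SU(2)$ with $p>1$.

Suppose the rank is at least two, and let $T=\mathfrak t/\Lambda$ be a maximal torus. The restriction of $d_R$ to $T$ is the flat distance of $T$. Indeed, if $\exp X=y\in T$, then $X$ is tangent to the centralizer of $y$, whose identity component has $T$ as a maximal torus. Thus, a conjugation which fixes $y$ takes $X$ into $\mathfrak t$, without changing its length.

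By Propositions 1 and 2, $p=2$ and $\Lambda$ has an orthogonal basis $(v_i)$. If $G$ is commutative, this is case (ii).

Otherwise, choose a root of $G$. It determines a subgroup $K$, isomorphic to $SU(2)$ or $SO(3)$, and a reflection $\sigma$ in the Weyl group. The line reversed by $\sigma$ is tangent to a maximal torus $S$ of $K$.

The reflection $\sigma$ preserves $\Lambda$, so it permutes the facet vectors $\pm v_i$. Its reversed line is spanned by some $v_i-\sigma v_i$. It is therefore spanned by a vector $u$ of the form $v_i$, or $v_i\pm v_j$ with $i\ne j$. In either case, $u$ is primitive and the segment $[-u/2,u/2]$ lies in the Voronoi cell.

It follows that distances from $e$ to points of $S$ are the same in $S$ as in $G$. They are also the same in $S$ as in $K$. Every element of $K$ is conjugate in $K$ to a point of $S$, so $f|_K$ is the squared Riemannian distance of $K$. By Proposition 1, this is admissible, which contradicts Proposition 3(iii) or 4(ii). ■

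The statistical consequence is the following. By the uniform law of large numbers on the compact group $G$, sample $p$-means of independent observations almost surely accumulate only at $p$-means of their distribution (compare [12]). For the open set of $C$ in Proposition 5, they eventually stay a fixed positive distance away from $g$. The extrinsic estimates of [1], computed from the same observations, converge to $g$.

## VII. Conclusion

The extrinsic mean recovers the location of every Brownian distribution. It has been shown that, among compact connected Lie groups with bi-invariant metrics, the intrinsic mean does so only on rectangular tori, and the intrinsic median only on the circle and $SU(2)$.

Some quantitative questions remain open. On $SO(3)$, condition (15) is necessary for $g$ to be the $p$-mean at all times, but its sufficiency has only been proved for large times. On $SU(2)$, sufficiency of $c_3\le3(c_1+c_2)$ has only been proved for $p\le2$. In higher rank, the proof of Proposition 5 gives no explicit bound on the anisotropy needed to displace the mean.

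## Appendix

Lemmas 1 and 2 complete the proof of Proposition 3(ii). Throughout,

$$G=SU(2),\qquad f=\phi^2,\qquad\tau=4,\qquad c_3\le3,\qquad x=e^{-t}.$$

Identify $SU(2)$ with the unit quaternions $q=(q_0,q_1,q_2,q_3)$, so that $X_a$ is half the $a$th imaginary unit. Then $\cos\phi(q)=q_0$ and $\cos\phi(h^{-1}q)=h\cdot q$.

The proof of Lemma 1 compares moments with those of a Wright–Fisher diffusion. The description of such moments by a death process is classical [13].

*Lemma 1:* If $9/16\le x<1$, then $F_t(h)>F_t(e)$ for all $h\ne e$.

*Proof:* Put $z=(1-q_0)/2$ and $b_k=\prod_{j=1}^k\frac{2j}{2j+1}$, with $b_0=1$. The series for $\arcsin\sqrt z/\sqrt{z(1-z)}$ gives

$$\frac\phi{\sin\phi}=\sum_{k\ge0}b_kz^k,\qquad\phi\cot\phi=1-\sum_{k\ge1}\frac{k+1}k\,b_kz^k.\tag{20}$$

The derivative of $\arccos^2q_0$ is $-2\phi/\sin\phi$, which increases with $q_0$. By convexity, for $q\ne-e$ and $\phi=\phi(q)$,

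$$f(h^{-1}q)-f(q)\ge2(1-h_0)\,\phi\cot\phi-\frac{2\phi}{\sin\phi}\sum_{a=1}^3h_aq_a.$$

The last term is bounded and changes sign under $q\mapsto q^{-1}$. Taking $q=Y_t$,

$$F_t(h)-F_t(e)\ge2(1-h_0)\,\mathbb E[\phi\cot\phi].\tag{21}$$

It remains to show that this expectation is positive.

The generator in the time variable $t$ is $\mathcal D=\sum c_aX_a^2$. From $X_aq_0=-q_a/2$ and $X_a^2q_0=-q_0/4$,

$$\mathcal Dz=\tfrac12-z,\qquad\sum_ac_a(X_az)^2\le\tfrac34z(1-z).$$

Therefore, the moments $m_k(t)=\mathbb E[z^k]$ satisfy $m_0=1$ and, for $k\ge1$,

$$m_k'\le\tfrac k4\big[(3k-1)m_{k-1}-(3k+1)m_k\big],\qquad m_k(0)=0.$$

Put $\mu_k=\prod_{j=1}^k\frac{3j-1}{3j+1}$ and $\alpha_k=k(3k+1)/4$. Let $R_k(t)$ be the distribution function of a sum of independent exponential variables with rates $\alpha_1,\dots,\alpha_k$. Then $R_k'=\alpha_k(R_{k-1}-R_k)$, with $R_0=1$. Induction gives $m_k\le\mu_kR_k$. Note that $R_k(t)$ decreases with $k$ and increases with $t$.

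With $s_k=2(3k-1)b_{k-1}\mu_{k-1}$, a direct calculation gives

$$\frac{k+1}k\,b_k\mu_k=s_k-s_{k+1},\qquad s_1=4,\quad s_2=\tfrac{10}3,\quad s_3=\tfrac{64}{21}.$$

Using $R_k\le R_3$ for $k\ge3$ in (20),

$$1-\mathbb E[\phi\cot\phi]\le\tfrac23R_1+\tfrac27R_2+\tfrac{64}{21}R_3.\tag{22}$$

The first three rates are $1$, $\frac72$ and $\frac{15}2$, so that

$$R_1=1-x,\quad R_2=1-\tfrac75x+\tfrac25x^{7/2},\quad R_3=1-\tfrac{21}{13}x+\tfrac34x^{7/2}-\tfrac7{52}x^{15/2}.$$

The right-hand side of (22) is thus

$$4-\tfrac{1168}{195}x+\tfrac{12}5x^{7/2}-\tfrac{16}{39}x^{15/2}.$$

It increases with $t$, and is less than $0.96$ at $x=9/16$. The lemma follows from (21). ■

*Lemma 2:* If $0<x\le9/16$, then $F_t(h)>F_t(e)$ for all $h\ne e$.

*Proof:* Here $\gamma_k=2(-1)^k/k^2$ for $k\ge1$, and (10) gives

$$f_\ell=(-1)^{2\ell}\frac{2\ell+1}{2\ell^2(\ell+1)^2},\qquad\ell>0.$$

In (7), spin $\frac12$ contributes $\frac{32}9(1-h_0)x$. The other half-integer spins contribute nonnegative terms, which are dropped. For integer spins, use (9) and $1-\cos\theta=2(1-h_0^2)\le4(1-h_0)$.

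For $\ell=1$, since $c_2\le4-c_3$ and $1\le c_3\le3$, convexity gives

$$Q_{1,a}\le x^{4-c_3}+x^{4-c_2}\le x^{4-c_3}+x^{c_3}\le x+x^3.$$

Hence $f_1B_1(h)\le\frac32(1-h_0)(x+x^3)$.

For integer $\ell\ge2$, use $Q_{\ell,a}\le\ell^2\,\mathrm{tr}\,e^{-tA_\ell}$. This trace is a convex symmetric function of $(c_1,c_2,c_3)$. The set $\{0\le c_a\le3,\ \tau=4\}$ is the convex hull of the permutations of $(0,1,3)$. Therefore,

$$f_\ell B_\ell(h)\le(1-h_0)\frac{2(2\ell+1)}{(\ell+1)^2}Z_\ell,\qquad Z_\ell=\mathrm{tr}\,e^{-t(J_2^2+3J_3^2)}.$$

By (4), the eigenvalues of $J_2^2+3J_3^2$ are

$$\begin{aligned}\ell=2:&\quad4,\ 7,\ 13,\ 8\pm2\sqrt7,\\ \ell=3:&\quad16,\ 11\pm2\sqrt{10},\ 17\pm2\sqrt{34},\ 20\pm2\sqrt{19}.\end{aligned}$$

It follows that

$$Z_2\le x^{5/2}+x^4+x^7+2x^{13},\qquad Z_3\le x^{9/2}+x^5+5x^{11}.$$

For $\ell\ge4$, use $J_2^2+3J_3^2\ge\ell(\ell+1)-J_1^2$. The numbers $\ell^2-m^2$, for $0\le m<\ell$, are distinct integers not less than $7$. Thus,

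$$Z_\ell\le2x^\ell\Big(1+\frac{x^7}{1-x}\Big),\qquad\frac{2(2\ell+1)}{(\ell+1)^2}\le\frac{18}{25}.$$

Summing these bounds gives $F_t(h)-F_t(e)\ge(1-h_0)\,x\,\big[\frac{32}9-\Phi(x)\big]$, where

$$\begin{aligned}\Phi(x)={}&\tfrac32(1+x^2)+\tfrac{10}9\big(x^{3/2}+x^3+x^6+2x^{12}\big)\\&+\tfrac78\big(x^{7/2}+x^4+5x^{10}\big)+\frac{36}{25}\,\frac{x^3}{1-x}\Big(1+\frac{x^7}{1-x}\Big).\end{aligned}$$

The function $\Phi$ is increasing. At $x=9/16$, its four terms are less than $1.975$, $0.704$, $0.219$ and $0.610$, respectively. These numbers add up to $3.508<32/9$. ■
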